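# Distorted and transformed stochastic dominance: a sharp limit to their unification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distorted stochastic dominance applies second-order stochastic dominance (SSD) after a distortion of the probabilities, whereas transformed stochastic dominance applies it after a utility transformation of the outcomes. Each family can approach first-order dominance. We show that no closed preorder short of SSD unifies them. For bounded random variables, any continuous strictly increasing distortion and any utility with a continuous positive derivative, every closed preorder that respects both orders respects SSD. For the distortions $t^k$ ($k>1$) and the utilities $e^{cx}$ ($c>0$), we find the exact speed of this collapse: ranking a nontrivial mean-preserving spread through $m$ comparisons of the two types requires a sure premium of exact order $m^{-1/2}$. For the same orders, a Lipschitz functional that violates each of them by at most $\eta$ violates SSD on $[0,1]$ by $O(\eta^{1/3})$. An explicit example shows that the exponent $1/3$ is optimal.

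## 1. Introduction

First-order stochastic dominance (FSD) expresses a preference for larger outcomes, and second-order stochastic dominance (SSD) adds aversion to every mean-preserving spread. Orders between the two are intended for decision makers who are only partly risk averse. One way to build such an order is to transform two random variables (RVs) in the same manner and compare the results by SSD.

The transformation may act on either axis of the cumulative distribution function (CDF). Meyer (1977) transformed the outcomes by a utility $u$. Huang et al. (2020) used exponential utilities to pass from FSD to SSD, and Lando and Legramanti (2023) named the general construction *transformed stochastic dominance* (TSD). Lando and Bertoli-Barsotti (2020) transformed the probabilities by a distortion $H$, obtaining *distorted stochastic dominance* (DSD). Their main example is *power-DSD*, given by $H(t)=t^k$. They proved that it satisfies a consistency condition, labelled C4: the intersection of the orders in the family is FSD.

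An obvious improvement would be a family that makes both kinds of comparison and still satisfies C4. This looks like a mild request. Consider a decision maker who follows DSD for $H(t)=t^{1000}$ and TSD for $u(x)=e^{1000x}$. Neither rule ranks a single pair of distinct distributions with equal means, and each rule admits strongly risk-loving preferences. Nevertheless, we prove that, if her preferences are transitive and continuous, she is averse to every mean-preserving spread.

The closest earlier results impose structure on the preferences. Machina (1982) characterized risk aversion for smooth functionals. Chew et al. (1987) showed that, under rank-dependent utility, it splits into a condition on the utility and a condition on the distortion. Chew and Mao (1995) treated general continuous preferences, but their elementary test already consists of comparisons with equal means. More recently, Laudagé and Liebrich (2025) proved impossibility theorems for cash-additive risk measures that respect TSD, under further hypotheses such as positive homogeneity or convexity. Our collapse theorem needs no representation, smoothness, invariance or completeness of the preferences. We know of no earlier description of the order generated jointly by DSD and TSD, nor of any quantitative result about it.

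Two ingredients of the proofs are borrowed. Our elementary moves are modelled on the covering relations between integer partitions (Brylawski 1973), which shift a box to an adjacent row or an adjacent column. General spreads are decomposed by the method of Chacon and Walsh (1976).

In section 2 we state the collapse theorem and deduce that attitudes towards outcomes and towards probabilities separate for every closed preorder. In section 3 we give matching lower and upper bounds for the speed of the collapse, followed by examples. Section 4 deals with functionals that respect the two orders only approximately. All proofs are in the Appendix.

## 2. The order generated by DSD and TSD

Fix an open interval $I\subseteq\mathbb R$. We consider RVs whose support is a compact subset of $I$, and we identify RVs with the same distribution. The CDF and the quantile function of $X$ are $F_X$ and $Q_X$. Throughout, a *distortion* is a continuous strictly increasing map of $[0,1]$ onto itself. A *utility* is a continuously differentiable function $u:I\to\mathbb R$ with $u'>0$. We write $X_H$ for the RV with CDF $H(F_X)$, and we put
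$$G_X(x)=\int_{-\infty}^xF_X(t)\,dt,\qquad L_X(p)=\int_0^pQ_X(t)\,dt .$$
FSD, written $X\ge_1Y$, means $Q_X\ge Q_Y$. SSD, written $X\ge_2Y$, means $G_X\le G_Y$ or, equivalently, $L_X\ge L_Y$.

**Definition 1.** We write $X\ge_HY$ ($H$-DSD) iff $X_H\ge_2Y_H$, that is,
$$\int_0^p(Q_X-Q_Y)\,dH\ge0,\quad\forall p\in[0,1].$$
We write $X\ge^T_uY$ ($u$-TSD) iff $u(X)\ge_2u(Y)$.

Both orders are implied by FSD. Each becomes weaker when $H$, or $u$, is replaced by an increasing concave function of it (Levy and Wiener 1998; Meyer 1977). In particular, each implies SSD when $H$, or $u$, is convex.

**Definition 2.** A preorder $\succeq$ is *closed* if $X\succeq Y$ whenever $X_n\succeq Y_n$ for all $n$, the supports lie in a common compact subset of $I$, and $X_n\to X$, $Y_n\to Y$ in distribution. It *respects* an order $\ge$ if $X\ge Y$ implies $X\succeq Y$.

**Theorem 1**

Let $H$ be any distortion and $u$ any utility.

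1) Every closed preorder that respects $\ge_H$ and $\ge_u^T$ respects SSD.

2) If $H$ and $u$ are convex, the smallest closed preorder that respects both is exactly SSD.

Thus a family of closed preorders, each respecting some DSD and some TSD, can never satisfy C4, because its intersection contains SSD. Likewise, a continuous functional that is isotonic with some DSD, but not with SSD, is isotonic with no TSD at all.

The theorem extends to orders that transform both axes. Write $X\ge_{u,H}Y$ iff $u(X)\ge_Hu(Y)$.

**Corollary 1**

A closed preorder that respects $\ge_{u_1,H_1}$ and $\ge_{u_2,H_2}$ also respects $\ge_{u_1,H_2}$ and $\ge_{u_2,H_1}$.

Hence the pairs $(u,H)$ whose order is respected by a given closed preorder form a Cartesian product. This separation of utility from probability weighting is familiar under rank-dependent utility, but it follows from transitivity and continuity alone.

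## 3. The speed of the collapse for power-DSD

In this section and the next, $I=\mathbb R$ and
$$H(t)=t^k\quad(k>1),\qquad u(x)=e^{cx}\quad(c>0).\tag{1}$$
These give the power-DSD of order $1+1/k$ and the order of Huang et al. (2020). The letter $K$ denotes positive constants that depend only on $k$ and $c$.

**Definition 3.** A *chain* with $m$ links is a sequence of bounded RVs $Z_0,\dots,Z_m$ such that, for each $j$, either $Z_{j-1}\ge_HZ_j$ or $Z_{j-1}\ge_u^TZ_j$. The *premium* $\varepsilon_m(X,Y)$ is the infimum of the $\varepsilon>0$ for which a chain with at most $m$ links leads from $X$ to $Y-\varepsilon$.

The premium is the sure amount that must be deducted from $Y$ before $m$ applications of the two rules can establish that $X$ is preferable. Longer chains would be useless with only one of the rules, since each is transitive.

**Theorem 2**

Assume (1), and let $X\ge_2Y$ take values in $[0,1]$. For every $m\ge1$:

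1) $\varepsilon_m(X,Y)\le K/\sqrt m$.

2) If $E(X)=E(Y)$, then
$$\varepsilon_m(X,Y)\ge\frac{(\operatorname{Var}Y-\operatorname{Var}X)^2}{K\sqrt m}.$$

A nontrivial mean-preserving spread strictly increases the variance. Therefore $m^{-1/2}$ is the exact order for *every* such pair, whether discrete or continuous. The upper bound does not depend on the number of atoms, and the lower bound allows arbitrary bounded intermediate RVs. Other ranges reduce to $[0,1]$ by an affine map, which only changes $c$.

### 3.1. Some examples

*Example 1. The mechanism.* Take four parcels of equal small probability, with no other mass in the range that they cover. Measure their positions in a small unit and move them as follows:
$$(-s,-s,s,s)\to(-s-1,-s+1,s-1,s+1)\to(-s-1,-s,s,s+1).$$
The first step spreads mass between nearby outcomes, where $u$ is almost linear. The second spreads two parcels of adjacent rank, where $H$ is almost linear. Each step is thus nearly a dominance of one of the two types. Their net effect is to spread the two outer parcels, and this remains true if many more parcels sit at $\pm s$. The outer parcels are then far apart both in outcome and in rank.

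*Example 2. Closedness is needed.* Rank RVs by their means, and break ties in favour of the larger variance. Under (1), both orders strictly increase the mean between distinct distributions, by (A4) and (A5) below. Hence this complete preorder respects both orders, although it does not respect SSD.

*Example 3. The order of Müller et al. (2017) behaves differently.* For $0<\gamma<1$, their $(1+\gamma)$-dominance of $X$ over $Y$ implies $\int_0^1f_-\le\gamma\int_0^1f_+$, where $f=Q_X-Q_Y$. Let
$$V(Z)=\int_0^1Q_Z(p)(1+\lambda p)\,dp,\qquad 0<\lambda\le\min\{k-1,\,1/\gamma-1\}.$$
Then $V(X)-V(Y)\ge\int f_+-(1+\lambda)\int f_-\ge0$. The functional $V$ is also isotonic with power-DSD, by (A1) below, because $(1+\lambda p)/p^{k-1}$ is decreasing. Yet $V$ is continuous and strictly prefers a fair coin on $\{0,1\}$ to the sure amount $1/2$. So TSD cannot be replaced in Theorem 1 by an arbitrary utility-based order.

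## 4. Approximately isotonic functionals

One may hope to escape Theorem 1 by tolerating small violations of the two orders. The next result determines how much can be gained.

**Definition 4.** Let $V$ be a real functional on the distributions on $[-1,1]$. It is *Lipschitz* if $|V(Z)-V(Z')|\le\|Q_Z-Q_{Z'}\|_\infty$. It is *$\eta$-isotonic* with an order $\ge$ if $Z\ge Z'$ implies $V(Z)\ge V(Z')-\eta$.

**Theorem 3**

Assume (1), and let $0<\eta\le2^{-15}$.

1) If $V$ is Lipschitz and $\eta$-isotonic with both $\ge_H$ and $\ge^T_u$, then $V(X)\ge V(Y)-K\eta^{1/3}$ for all $X\ge_2Y$ with values in $[0,1]$.

2) There is a Lipschitz functional, isotonic with $\ge_H$ and $\eta$-isotonic with $\ge_u^T$, whose value at a fair coin on $\{0,1\}$ exceeds its value at the sure amount $1/2$ by at least $\eta^{1/3}/K$.

This example and the lower bound in Theorem 2 both come from the functional
$$\Lambda_\delta(Z)=\int_0^{1-\delta}\Big(1-\frac1\delta\int_p^{p+\delta}Q_Z(t)\,dt\Big)^2dp,\qquad 0<\delta<1.\tag{2}$$
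It is a second moment, computed after averaging over nearby ranks. Being a second moment, it reacts little to spreads between nearby outcomes. Owing to the averaging, it also reacts little to spreads between nearby ranks.

## 5. Conclusion

For bounded RVs, a continuous preference can fall short of risk aversion while respecting a distorted order, or while respecting a transformed order, but not while respecting both. In particular, power-DSD cannot be enlarged to a family of closed preorders that contain TSD comparisons and retain FSD as a limit. For convex power distortions and convex exponential utilities, the collapse has the sharp exponents $1/2$ for chains and $1/3$ for approximate isotonicity. We have not optimized the constants, and we do not claim these exponents for arbitrary $H$ and $u$.

## APPENDIX

We use two standard facts. First, $G_Z$ and $L_Z$ are convex conjugates:
$$G_Z(x)=\max_{p\in[0,1]}\{px-L_Z(p)\},\qquad L_Z(p)=\max_x\{px-G_Z(x)\}.$$
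Second, a non-negative non-increasing function $w$ on $(0,1)$ is a mixture of indicators of intervals $(0,p)$. Hence, if $f$ and $fw$ are integrable,
$$\int_0^pf\ge0\ \ \forall p\quad\Longrightarrow\quad\int_0^1fw\ge0.\tag{A1}$$

After an affine change of the outcome scale, the RVs to be compared take values in $[0,1]$, and $[-\rho,1]\subset I$ for some $\rho>0$. Under (1) we take $\rho=1$.

We say that a move $Z\to Z'$ between RVs on $[0,1]$ *costs* $\varepsilon$ if $Z-\tau$ dominates $Z'-\tau-\varepsilon$ in one of the two orders, for all $\tau\ge0$ with $\tau+\varepsilon\le\rho$. Successive moves from $Z$ to $Z'$ with total cost $\varepsilon\le\rho$ yield a chain from $Z$ to $Z'-\varepsilon$. It suffices to shift each RV down by the cost accumulated so far.

Let $u_*=\min_{[-\rho,1]}u'$ and
$$\omega(d)=u_*^{-1}\sup\{|u'(x)-u'(y)|:\ x,y\in[-\rho,1],\ |x-y|\le d\}.$$

**Lemma A1.** Let $Z$ and $Z'=Z+\xi$ take values in $[0,1]$, with $E(\xi\mid Z)=0$ and $|\xi|\le d$. Suppose that $P(\xi\ne0,Z\le x)\le\lambda P(Z\le x)$ for all $x$. Then $Z\to Z'$ costs $\lambda d\,\omega(d)$ under TSD.

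*Proof*

Put $\varepsilon=\lambda d\,\omega(d)$ and $W=u(Z'-\tau-\varepsilon)-u(Z-\tau)$. SSD is generated by the test functions $\min(\cdot,s)$, and
$$\min(y',s)-\min(y,s)\le(y'-y)\mathbf 1\{y\le s\}.$$
So it suffices to show that $E(W\mathbf 1\{Z\le x\})\le0$ for all $x$. This follows from the hypotheses and the bound
$$W\le u'(Z-\tau)\,\xi+u_*d\,\omega(d)\mathbf 1\{\xi\ne0\}-u_*\varepsilon.\qquad\square$$

**Splitting an atom.** Suppose that $Z$ has an atom of mass $\mu$ at $x_0$ and no other mass in $(x_0-r,x_0+r)\subset[0,1]$. A *split* replaces this atom by masses $\mu/2$ at $x_0\pm r$. Its *central rank* is $p_0=P(Z<x_0)+\mu/2$.

Choose integers $a\ge1$ and $b\ge2$, and put $d=r/a$ and $h=\mu/(2b)$. Divide the atom into $b$ left parcels and $b$ right parcels, each of mass $h$. In state $(s,j)$, where $0\le s<a$ and $0\le j\le b$, each side has $j$ parcels at distance $(s+1)d$ from $x_0$ and $b-j$ parcels at distance $sd$. State $(0,0)$ is $Z$, state $(s,b)$ equals state $(s+1,0)$, and state $(a-1,b)$ is the completed split. A *round* leads from $(s,j)$ to $(s,j+1)$ as follows.

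- If $s=0$, send two parcels from $x_0$ to $x_0\pm d$. We call this an *outcome move*.
- If $s\ge1$ and $j\le b-2$, take two parcels at distance $sd$ on each side, and move one outwards and one inwards by $d$. This is again an outcome move. Then move the two innermost parcels outwards by $d$. We call this a *rank move*.
- If $s\ge1$ and $j=b-1$, just move the two innermost parcels outwards by $d$. This is a rank move.

The split takes $ab$ rounds. Throughout, the quantile function changes only on the rank interval $(p_0-\mu/2,\,p_0+\mu/2)$.

An outcome move adds conditionally centred noise $\xi$ with $|\xi|\le d$. It displaces at most four parcels, none of which starts below $x_0-sd$, while at least $b$ parcels lie at or below that point. Denoting the current RV again by $Z$, we obtain
$$P(\xi\ne0,Z\le x)\le\frac4b\times(\text{mass of the parcels at or below }x).\tag{A2}$$
In a rank move $Z\to Z'$, the parcels keep their order, so that, almost everywhere,
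$$Q_Z-Q_{Z'}=d\,\big(\mathbf 1_{(p_0-h,p_0)}-\mathbf 1_{(p_0,p_0+h)}\big).\tag{A3}$$

**Sweeping an interval.** The *sweep* of $(\alpha,\beta)\subset[0,1]$ sends each point of the interval to $\alpha$ or $\beta$, preserving its conditional mean. It replaces the graph of $G_Z$ over $[\alpha,\beta]$ by its chord.

Put $\ell=\beta-\alpha$, and let $Z^{[n]}$ result from sweeping each of the $2^n$ equal subintervals of $(\alpha,\beta)$. Then $Z^{[0]}$ is the full sweep, and $Z^{[n]}=Z+\xi$ with $E(\xi\mid Z)=0$ and $|\xi|\le\ell2^{-n}$. Moreover, $Z^{[n-1]}$ arises from $Z^{[n]}$ by splitting the atoms at the odd grid points, with $r=\ell2^{-n}$.

The next lemma is the step of Chacon and Walsh (1976), together with the information on ranks that we need.

**Lemma A2.** Let $Z\ge_2Y$ take values in $[0,1]$ and have equal means. Let $q_0<p<q_1$, and suppose that $L_Z=L_Y$ at $q_0$ and $q_1$. Denote by $y_0$ and $y_1$ the averages of $Q_Y$ over $(q_0,p)$ and $(p,q_1)$. Then there is $Z'$ with $Z\ge_2Z'\ge_2Y$ and $L_{Z'}(p)=L_Y(p)$. Either $Z'=Z$, or $Z'$ arises by sweeping an interval $(\alpha,\beta)\subseteq(y_0,y_1)$ such that
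$$q_0\le F_Z(\alpha)\le F_Z(\beta-)\le q_1 .$$

*Proof*

The line $T_q(x)=qx-L_Y(q)$ supports $G_Y$. By hypothesis, $T_{q_0}$ and $T_{q_1}$ also lie below $G_Z$. Now $T_p>T_{q_0}$ exactly for $x>y_0$, and $T_p>T_{q_1}$ exactly for $x<y_1$. So $\{T_p>G_Z\}$ is either empty or an interval $(\alpha,\beta)\subseteq(y_0,y_1)$.

Sweeping it gives $G_{Z'}=\max(G_Z,T_p)$, whence $Z\ge_2Z'\ge_2Y$. Conjugating $G_{Z'}\ge T_p$ gives $L_{Z'}(p)\le L_Y(p)$, so equality holds.

Finally, $T_{q_0}$ touches $G_Y$, and therefore $G_Z$, at the point $Q_Y(q_0+)\le y_0\le\alpha$. Hence the right derivative of $G_Z$ at $\alpha$ is at least $q_0$. In the same way, $T_{q_1}$ touches $G_Z$ at $Q_Y(q_1-)\ge\beta$, so $F_Z(\beta-)\le q_1$. $\square$

Since $L_Y\le L_{Z'}\le L_Z$, equalities with $L_Y$ persist when the lemma is applied repeatedly.

**Reduction to equal means.** Given $X\ge_2Y$, choose $s\in[0,1]$ such that $X'=\min(X,s)$ has mean $E(Y)$. For $x\le s$ we have $G_{X'}(x)=G_X(x)\le G_Y(x)$. For $x\ge s$ we have $G_{X'}(x)=x-E(Y)\le G_Y(x)$. Thus $X\ge_1X'\ge_2Y$, and the move $X\to X'$ costs nothing under either order.

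**Proof of Theorem 1**

1) We first show that $Z\succeq Z'$ whenever $Z'$ is a split of $Z$. By (A2) and Lemma A1, an outcome move costs $4d\,\omega(d)/b$. Put
$$S(h)=|H(p_0+h)-2H(p_0)+H(p_0-h)|.$$
The integral of (A3) over $(0,p)$ with respect to $dH$ is non-negative for $p\le p_0$, and at least $-dS(h)$ for $p>p_0$. So a rank move costs $dS(h)/H(p_0)$ under DSD. The $ab$ rounds together cost at most
$$4r\,\omega(r/a)+\frac{r\mu}{2H(p_0)}\cdot\frac{S(h)}h .$$
If $H$ is differentiable at $p_0$, this tends to zero as $a,b\to\infty$. Transitivity gives $Z\succeq Z'-\varepsilon$ along a sequence $\varepsilon\to0$, and closedness gives $Z\succeq Z'$.

For a general $p_0$, mix both distributions with a point mass at $1$, of weight $\theta$. The new pair is a split with central rank $(1-\theta)p_0$. A monotone function is differentiable almost everywhere, so the previous case applies along a sequence $\theta\to0$. Closedness again gives $Z\succeq Z'$.

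For a sweep, finitely many splits give $Z^{[n]}\succeq Z^{[0]}$. Letting $n\to\infty$, we obtain $Z\succeq Z^{[0]}$.

Now let $X\ge_2Y$, with equal means without loss of generality. Apply Lemma A2 at the midpoints of the dyadic subintervals of $(0,1)$, generation by generation. After $n$ generations we have $X\succeq Z_n$, where $L_{Z_n}=L_Y$ at all multiples of $2^{-n}$. The convex 1-Lipschitz functions $L_{Z_n}$ converge to $L_Y$, so their derivatives converge almost everywhere. Hence $Z_n\to Y$ in distribution, and $X\succeq Y$.

2) SSD is a closed preorder, and it respects both orders when $H$ and $u$ are convex. Part 1) shows that it is the smallest one. $\square$

**Proof of Corollary 1**

Let $\Phi(X)$ have quantile function $u_1\circ Q_X\circ H_2^{-1}$. The map $\Phi$ is a bijection onto the distributions with compact support in $u_1(I)$. Both $\Phi$ and its inverse preserve the convergence in Definition 2. It carries $\ge_{u_1,H_1}$ to DSD with distortion $H_1\circ H_2^{-1}$, it carries $\ge_{u_2,H_2}$ to TSD with utility $u_2\circ u_1^{-1}$, and it carries $\ge_{u_1,H_2}$ to SSD. Apply Theorem 1 to the image of the preorder. Exchanging the indices gives the other assertion. $\square$

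From now on we assume (1), so that $\omega(d)\le Kd$. The upper bound in Theorem 2 requires two more lemmas.

**Lemma A3.** Let $k\ge2$ and $\Delta=L_Z-L_{Z'}\ge0$. If $\int_0^p\Delta\le\lambda p^2$ for all $p$, then $Z\to Z'$ costs $k^2\lambda$ under DSD.

*Proof*

Integration by parts gives
$$\int_0^p(Q_Z-Q_{Z'})\,dH=kp^{k-1}\Delta(p)-k(k-1)\int_0^p\Delta(t)\,t^{k-2}dt\ge-k^2\lambda H(p).\qquad\square$$

**Lemma A4.** Let $k\ge2$. Consider the sweep of an interval $(\alpha,\beta)$ of length $\ell$, where $q_0\le F_Z(\alpha)\le F_Z(\beta-)\le q_1$ and $q_0<q_1$. Put $\nu=(q_1-q_0)/q_1$, and let $0<\delta\le\nu$. The sweep can be performed by finitely many moves of total cost at most $K\ell\nu\delta$, of which at most $6\ell\nu/\delta^2$ use DSD.

*Proof*

Call *mobile* the mass that is initially in $(\alpha,\beta)$. It amounts to at most $q_1-q_0$ and stays in $[\alpha,\beta]$. A mass of at least $q_0$ lies at or below $\alpha$ and never moves. So, at every stage and for every $x$, the mobile mass at or below $x$ is at most a fraction $\nu$ of all the mass at or below $x$.

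Let $n\ge0$ be the least integer such that $d=\ell2^{-n}\le\delta$. By Lemma A1, the move $Z\to Z^{[n]}$ costs at most $K\nu d^2\le K\ell\nu\delta$. If $n=0$ we are done.

Otherwise $d>\delta/2$. Put $b=\lceil2\nu/\delta\rceil$, so that $2\le b\le3\nu/\delta$. For $i=n,\dots,1$, pass from $Z^{[i]}$ to $Z^{[i-1]}$ by running all the required splits simultaneously, with this $b$ and with $a=2^{n-i}$. These splits have step $d$ and act on disjoint rank intervals inside $(q_0,q_1)$. The total number of rounds is less than $2^nb\le6\ell\nu/\delta^2$. It remains to show that a round costs at most $K\delta^3$.

For a simultaneous outcome move, sum (A2) over the atoms. All parcels are mobile, so Lemma A1 applies with $\lambda=4\nu/b\le2\delta$. The cost is at most $K\delta^3$.

For a simultaneous rank move, (A3) shows that $\Delta$ is a sum of triangular functions. An atom of mass $\mu$ contributes a triangle of area $dh^2=d\mu^2/(4b^2)$. As $b\ge2$, this triangle begins no earlier than one quarter of the way through the rank interval of the atom. Hence the atoms whose triangles begin before $p$ have total mass at most
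$$4\,|(0,p)\cap(q_0,q_1)|\le4\nu p.$$
Therefore $\int_0^p\Delta\le d(4\nu p)^2/(4b^2)\le\delta^3p^2$, and Lemma A3 applies. $\square$

**Proof of Theorem 2, part 1)**

We may assume that the means are equal. We may also assume $k\ge2$, since a larger $k$ gives a stronger order. Fix $\delta\in(0,1]$, and choose $N$ such that $Q_Y$ varies by at most $\delta$ on $(0,2^{-N})$.

For an open dyadic interval $J=(q_0,q_1)$, put $\nu_J=|J|/q_1$. Starting from $(0,1)$, bisect every interval unless $\nu_J\le\delta$ or $J=(0,2^{-N})$. This process is finite. Starting from $X$, apply Lemma A2 at each bisection, and perform the resulting sweep by Lemma A4.

The length $\ell_J$ of the interval swept for $J$ satisfies
$$\ell_J\le y_1-y_0=\int_J\frac{2\operatorname{dist}(t,\partial J)}{|J|}\,dQ_Y(t).$$
A point $t\in(0,1)$ lies in at most one $J$ of length $2^{-n}$. For that interval, $2\operatorname{dist}(t,\partial J)\le\min(2t,2^{-n})$ and $q_1\ge\max(t,2^{-n})$. Consequently,
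$$\sum_J\ell_J\nu_J\le\int_{(0,1)}\Big(\sum_{n:\,2^{-n}\ge t}2t\,2^n+\sum_{n:\,2^{-n}<t}\frac{2^{-n}}t\Big)dQ_Y(t)\le6 .$$
All the sweeps together thus cost at most $K\delta$ and use DSD at most $36/\delta^2$ times.

Let $Z$ be the resulting RV. The function $\Delta=L_Z-L_Y\ge0$ is 1-Lipschitz and vanishes at the endpoints of the terminal intervals. On a terminal interval with $\nu_J\le\delta$, we have $\Delta(t)\le t-q_0\le\delta t$. On $(0,2^{-N})$, if this interval is terminal, convexity gives
$$L_Z(t)/t\le2^NL_Y(2^{-N})\le Q_Y(0+)+\delta\le L_Y(t)/t+\delta .$$
So $\Delta(t)\le\delta t$ everywhere, and the last move $Z\to Y$ costs at most $K\delta$ by Lemma A3.

If the total cost is at most $1$, we obtain a chain. After merging consecutive TSD links by transitivity, it has at most $2(36/\delta^2+1)+1\le75/\delta^2$ links. For $m\ge75$, take $\delta=\sqrt{75/m}$. If $m<75$, or if the total cost exceeds $1$, use $\varepsilon_m\le1$, which holds because $X\ge_1Y-1$. $\square$

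For the lower bounds, put $A=k/(k-1)$ and $B=4+2/c$, and recall $\Lambda_\delta$ from (2).

**Lemma A5.** Let $Z,Z'$ take values in $[-1,1]$, and put $g=E(Z)-E(Z')$.

1) $0\le E(1-Z)^2-\Lambda_\delta(Z)\le4\delta$.

2) If $Z\ge_HZ'$, then $\Lambda_\delta(Z')-\Lambda_\delta(Z)\le4Ag/\delta$.

3) If $Z\ge_u^TZ'$, then $\Lambda_\delta(Z')-\Lambda_\delta(Z)\le Bg+4\sqrt{B\delta g}$.

*Proof*

The function $(1-Q_Z)^2$ is non-increasing, with values in $[0,4]$. The integrand in (2) lies between its values at $p+\delta$ and at $p$. This proves 1).

In cases 2) and 3) we have $Z\ge_2Z'$. Put
$$f=Q_Z-Q_{Z'},\qquad\Delta(p)=\int_0^pf\ge0,\qquad M=2-Q_Z-Q_{Z'},$$
and let a bar denote the average over $[p,p+\delta]$. Then
$$\Lambda_\delta(Z')-\Lambda_\delta(Z)=\int_0^{1-\delta}\bar f\,\bar M\,dp,\qquad \bar f=\bar\Delta' .$$
As $M$ is non-increasing with values in $[0,4]$, we can write $M=\int\mathbf 1_{[0,t)}\,d\pi(t)$ almost everywhere, for a measure $\pi$ on $(0,1]$ of mass at most $4$.

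The average of $\mathbf 1_{[0,t)}$ over $[p,p+\delta]$ is $\delta^{-1}\int_{t-\delta}^t\mathbf 1\{p<s\}\,ds$. Its integral against $\bar f$ is therefore
$$\frac1\delta\int_{t-\delta}^t\big(\bar\Delta(\hat s)-\bar\Delta(0)\big)\,ds,$$
where $\hat s$ is the point of $[0,1-\delta]$ nearest to $s$. Here $\bar\Delta(0)\ge0$, and the window $[\hat s,\hat s+\delta]$ contains $t$. Let $\Delta^*(t)$ be the largest average of $\Delta$ over a window of length $\delta$ in $[0,1]$ that contains $t$. We have shown that
$$\Lambda_\delta(Z')-\Lambda_\delta(Z)\le\int\Delta^*\,d\pi .$$

In case 2), let $w(p)=A-(1-p)=p+1/(k-1)$. The ratio $w/H'$ is positive and decreasing, since its derivative has the sign of $(2-k)p-1$. Applying (A1) to $fH'$ and $w/H'$ gives $\int fw\ge0$, that is,
$$\int_0^1\Delta\le Ag.\tag{A4}$$
Hence $\Delta^*\le Ag/\delta$, which proves 2).

In case 3), let $\phi(x)=Bx+(1-x)^2$. On $[-1,1]$ we have $\phi'\ge2/c$, and so $\phi''\le c\phi'$. Thus $\phi$ is an increasing concave function of $u$, and $E\phi(Z)\ge E\phi(Z')$. This means that
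$$\int\Delta\,d\pi=\int_0^1fM=E(1-Z')^2-E(1-Z)^2\le Bg .$$
Also $M=f+2(1-Q_Z)$, and $\int f(1-Q_Z)\ge0$ by (A1). Therefore
$$\int_0^1f^2\le Bg.\tag{A5}$$
By the Cauchy–Schwarz inequality, $\Delta^*(t)\le\Delta(t)+\sqrt{B\delta g}$. Integrating with respect to $\pi$ proves 3). $\square$

**Proof of Theorem 2, part 2)**

Put $v=\operatorname{Var}Y-\operatorname{Var}X\in[0,1/4]$. Take a chain from $X$ to $Y-\varepsilon$ with at most $m$ links, and put $\theta=\varepsilon\sqrt m$. We must show that $\theta\ge v^2/K$, so we may assume $0<\theta<1$.

Each link implies SSD. Hence every $Z_j$ dominates $Y-\varepsilon$ in SSD, and so $Z_j\ge-1$. Replacing every $Z_j$ by $\min(Z_j,1)$ leaves the endpoints unchanged. It also preserves the links, because truncation from above preserves SSD, and
$$(\min(Z,1))_H=\min(Z_H,1),\qquad u(\min(Z,1))=\min(u(Z),u(1)).$$
So we may assume that the chain lies in $[-1,1]$.

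The mean differences $g_j$ of the links are non-negative and sum to $\varepsilon$. Thus $\sum_j\sqrt{g_j}\le\sqrt{m\varepsilon}$. Since $E(1-Y+\varepsilon)^2-E(1-X)^2\ge v$, Lemma A5 gives, for every $\delta\in(0,1)$,
$$v-4\delta\le\Lambda_\delta(Y-\varepsilon)-\Lambda_\delta(X)\le\frac{4A\varepsilon}\delta+B\varepsilon+4\sqrt{B\delta m\varepsilon}.$$
Choose $\delta=\sqrt{\theta/m}$. Then $\varepsilon/\delta=\sqrt\theta$ and $\delta m\varepsilon=\theta^{3/2}$, while $\delta$ and $\varepsilon$ are at most $\sqrt\theta$. We conclude that
$$v\le\big(4+4A+B+4\sqrt B\big)\sqrt\theta.\qquad\square$$

**Proof of Theorem 3**

1) Let $m=\lceil\eta^{-2/3}\rceil$. By Theorem 2, a chain with at most $m$ links leads from $X$ to $Y-\varepsilon$, for some $\varepsilon\le\min(1,K/\sqrt m)$. As above, we may assume that it lies in $[-1,1]$. Then
$$V(X)\ge V(Y-\varepsilon)-m\eta\ge V(Y)-\varepsilon-m\eta\ge V(Y)-K\eta^{1/3}.$$

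2) Put $\delta=\eta^{1/3}\le1/32$ and $\kappa=1/(4A+2B)$, and define
$$V(Z)=\tfrac12\big(E(Z)+\kappa\delta\,\Lambda_\delta(Z)\big).$$
This functional is Lipschitz, because $|\Lambda_\delta(Z)-\Lambda_\delta(Z')|\le4\|Q_Z-Q_{Z'}\|_\infty$ and $4\kappa\delta\le1$.

If $Z\ge_HZ'$, Lemma A5 gives $2(V(Z')-V(Z))\le-g+4A\kappa g\le0$. If $Z\ge_u^TZ'$, it gives
$$2\big(V(Z')-V(Z)\big)\le-\frac g2+4\kappa\delta^{3/2}\sqrt{Bg}\le8\kappa^2B\delta^3\le\eta .$$
Finally, let $X=1/2$ and let $Y$ be a fair coin on $\{0,1\}$. By part 1) of Lemma A5,
$$V(Y)-V(X)\ge\frac{\kappa\delta}2\Big(\frac14-4\delta\Big)\ge\frac\kappa{16}\,\eta^{1/3}.\qquad\square$$
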